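# Limits of bridge backward sampling and of its blocking selection in a model with two time scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional particle filter with bridge backward sampling of Karppinen, Singh and Vihola is designed for slowly mixing dynamics. Its blocking sequence is tuned by maximising the probability of lower boundary updates (PLU). We analyse the sampler and the tuning in a family of hidden Markov models with linear-Gaussian dynamics and binary observations. There are $N$ particles, the horizon is $N^2+1$, and a slow component has correlation time $N^\gamma$.

If $\gamma>1$, every blocking and every valid resampling needs polynomially many iterations. If $\gamma<1$, a suitable blocking mixes from a typical starting point in a bounded number of iterations, with multinomial, killing or randomly ordered mean partition systematic resampling. For these resamplings and an explicit interval of values $\gamma<1$, however, the PLU is maximised by blocks of length $\sqrt N$, up to logarithms, and the tuned sampler is polynomially slow. For a planar correlated random walk with $\gamma=9/10$, it needs at least $N^{3/5-o(1)}$ iterations. In the same setting, taking the longest blocks whose PLU exceeds a fixed level close to one gives mixing in $O(\log N)$ iterations for every $\gamma<1$.

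## 1. Introduction

The conditional particle filter (CPF) of Andrieu et al. (2010) is a Markov kernel for the smoothing distribution of a hidden Markov model. With ancestor tracing, it generally needs a number of particles $N$ proportional to the horizon $T$ (Andrieu et al., 2018; Lindsten et al., 2015). Backward sampling (Whiteley, 2010) removes this requirement when the dynamics mix well, but it helps little when they mix slowly.

For the latter case, Karppinen, Singh and Vihola (2024), hereafter KSV, introduced the CPF with bridge backward sampling (CPF-BBS). It reselects ancestors across whole blocks of time. KSV choose the blocks by maximising an estimate of the PLU, the probability that a block changes its first state. In their experiments this choice performs about as well as the best hand-tuned blocking.

Two questions remain. How slow can the dynamics be before no blocking helps? When an efficient blocking exists, does maximising the PLU find one? We answer both for a family of models whose state has a fast, observed component and a slow, unobserved one. The slow component is a linear diffusion of order $k\ge2$ with correlation time $L=N^\gamma$, and $T=N^2+1$. Our contributions are the following.

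- **A threshold for the number of particles** (Theorem 1). For every blocking and every valid resampling, the mixing time is at least of order $(L/N)^{k-1/2}$. For $\gamma<1$, long blocks give a bounded mixing time. The threshold exponent $\gamma=1$ is therefore sharp.
- **A square-root law for the PLU** (Theorems 2 and 3). If $\frac12+\frac1{2k}<\gamma<1$, the PLU is largest for blocks of length about $\sqrt N$, whatever the value of $L$. The resulting sampler is slower than the one with long blocks by a power of $N$. The power tends to infinity with $k$.
- **A tuning rule that reaches the threshold** (Corollary 4). It uses the quantities that KSV already compute.

The first lower bound holds for all valid resamplings. The other results concern multinomial resampling, killing resampling, and systematic resampling with a uniformly random mean partition order. Mixing times are averaged over the starting point, as defined in Section 2.

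The closest quantitative results assume strong mixing. Singh et al. (2017) prove stability of blocked particle Gibbs. Karjalainen et al. (2023), improving on Lee et al. (2020), show that backward sampling mixes in $O(\log T)$ iterations for large enough $N$, and that this order is optimal. The number of particles they require depends on strong mixing constants, which our model does not have. Finke et al. (2026) establish validity for a wide class of conditional resamplings, but do not study efficiency. We know of no published bound on the mixing time of the CPF-BBS or on the effect of tuning by the PLU.

Our proofs borrow several ideas. The forward genealogy in our model is that of Cannings (1974); see Jacob et al. (2015) and Koskela et al. (2024) for genealogies of particle filters. That common ancestry keeps a diffusing population together goes back to Moran (1975). The upper bound uses coupled CPFs, as in Lee et al. (2020) and Karjalainen et al. (2023), with a disagreement path argument in the spirit of van den Berg and Maes (1994).

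## 2. Preliminaries and notation

The target is the Feynman–Kac distribution
$$
\pi(x_{1:T})\propto M_1(x_1)G_1(x_1)\prod_{t=2}^T M_t(x_t\mid x_{t-1})G_t(x_t).
$$
We write $M_{u\mid\ell}$ for the transition density from time $\ell$ to time $u$.

A resampling draws ancestors $A^{(1:N)}$ given weights $w^{(1:N)}$. As in KSV (Definition 1), a conditional resampling is *valid* if it is the conditional law, given $A^{(n)}=i$, of a resampling in which every $A^{(n)}$ has law proportional to the weights.

We call three valid resamplings *standard*: multinomial, killing, and systematic with mean partition (Chopin et al., 2022; KSV, Section 4). In the last one, particles of weight at most the mean are processed first, and **we take the order within each of the two classes to be uniformly random**. This amounts to shuffling the particles before partitioning them.

Given a reference path at indices $B_{1:T}$, the CPF-BBS (KSV, Algorithms 7 and 8) runs a forward CPF and draws a final index $J_T$ with probability proportional to $G_T$. It then visits the blocks $(\ell,u)$, of length $b=u-\ell$, from last to first, as follows.

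1. Trace the forward lineage of particle $J_u$ back to time $\ell$, and call its index there $I_\ell$.
2. With this lineage as reference, run a CPF on the times $\ell,\dots,u-1$. It starts from the *pool* of all forward particles at time $\ell$, and proposes from the dynamics conditioned on the endpoint $X_u^{(J_u)}$. A particle descending from the pool particle $x$ has weight $G_t\cdot M_{u\mid\ell}(X_u^{(J_u)}\mid x)^{1/b}$ at time $t$.
3. Draw a particle at time $u-1$ in proportion to its weight. Output its lineage, and let $J_\ell$ be the index of its ancestor in the pool.

An iteration costs $O(NT)$ for every blocking. Unless stated otherwise, probabilities refer to stationarity: the reference has law $\pi$ and its indices are independent and uniform. Particles of one generation are almost surely distinct in our model, so
$$
\mathrm{PLU}(\ell,u)=\mathbb P(J_\ell\ne I_\ell).
$$
For the stationary chain of paths $\mathbf X^0,\mathbf X^1,\dots$, we define
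$$
t_{\rm mix}=\min\big\{n:\ \|\mathrm{Law}(\mathbf X^0,\mathbf X^n)-\pi\otimes\pi\|_{\rm TV}\le 1/4\big\}.
$$
This is the mixing time from a $\pi$-distributed starting point. Lower bounds for it also hold for the worst-case mixing time.

## 3. A model with two time scales

Fix an integer $k\ge2$, a number $\delta\in(0,1/2]$ and an exponent $\gamma>0$. Let $N$ be a power of four, and set
$$
L=N^\gamma,\qquad T=N^2+1 .
$$
Consider the stationary solution of
$$
\mathrm dU^1_s=-U^1_s\,\mathrm ds+\mathrm dW_s,\qquad 
\mathrm dU^j_s=(U^{j-1}_s-U^j_s)\,\mathrm ds,\quad j=2,\dots,k, \tag{1}
$$
where $W$ is a Brownian motion. The *slow component* $Y_t\in\mathbb R^{2k}$ consists of two independent copies of $U_{t/L}$. For $k=2$, each copy is a velocity and a location following the dynamics of the CTCRW-P model of KSV (Section 8.1), so $Y$ is a correlated random walk in the plane.

The *fast component* $\xi_t$ is an independent sequence of standard normal variables. The state is $X_t=(Y_t,\xi_t)$, the proposals $M_t$ are its transitions, and
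$$
G_t(y,\xi)=\mathbf 1(\xi>\xi_*),\qquad\text{where }\ \mathbb P(\xi_t\le \xi_*)=\delta .
$$
Each potential is thus the likelihood of a binary observation of prior probability $1-\delta$, and $\delta$ may be arbitrarily small. We call a particle *alive* if its potential is one, and *dead* otherwise. The dynamics are linear-Gaussian, so all the required bridges are available. Under $\pi$, the slow component keeps its prior law.

Constants $c,C>0$ depend only on $(k,\delta,\gamma)$, and all statements are for sufficiently large $N$. We write $x\lessapprox y$ if $x\le C(\log N)^Cy$. A quantity is *negligible* if it is $O(N^{-q})$ for every $q$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

## 4. The number of particles

**Theorem 1.** *Consider the model of Section 3.*

*(i) For every blocking sequence and every valid conditional resampling,*
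$$
t_{\rm mix}\ge c\,(L/N)^{k-1/2}.
$$

*(ii) Let $\gamma<1$ and let the resampling be standard. There is a constant $c_0\in(0,1)$ such that, if all blocks have length $b$, a power of two with $L\log^3N\le b\le c_0N$, then*
$$
t_{\rm mix}\le \frac{14\log N}{\log(N/b)} .
$$

The proofs are in Appendices E and F. For $b$ of order $N^\theta$ with $\gamma<\theta<1$, the bound in (ii) stays bounded as $N$ grows. By (i), no other blocking or resampling can extend this behaviour to $\gamma>1$.

## 5. Blocking sequence selection

Throughout this section, the model is that of Section 3 and the resampling is standard.

### 5.1. A square-root law for the PLU

We will use the condition
$$
\frac12+\frac1{2k}<\gamma<1,\qquad\text{that is,}\qquad L<N<L^{2k/(k+1)}. \tag{2}
$$

**Theorem 2.** *Let $\gamma<1$, and consider a block $(\ell,\ell+b)$.*

*(i) For every $b$, $\ 1-\mathrm{PLU}(\ell,\ell+b)\ge c\min\{1,(b-1)/N\}$.*

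*(ii) If $b\ge L\log^3N$, then $1-\mathrm{PLU}(\ell,\ell+b)\le Cb/N$.*

*(iii) If (2) holds and $b\le\sqrt N<\ell$, then $1/b\lessapprox 1-\mathrm{PLU}(\ell,\ell+b)\lessapprox 1/b$.*

*Consequently, if (2) holds and $\sqrt N<\ell\le T-\sqrt N$, every maximiser of $b\mapsto\mathrm{PLU}(\ell,\ell+b)$ satisfies $\sqrt N\lessapprox b\lessapprox\sqrt N$.*

The proof is in Appendix D. Informally, a short block chooses among about $b$ close relatives of the current ancestor, and so retains it with probability about $1/b$. Degeneracy within the block adds about $b/N$. The sum is smallest at $b=\sqrt N$, and $L$ plays no part in this balance. But moving to a close relative hardly changes the slow component.

### 5.2. Mixing with the selected blocking

Call a block $(\ell,\ell+b)$ *dyadic* if $b$ is a power of two dividing $\ell-1$. Given a criterion $\Lambda(\ell,u)$, the procedure ChooseBlocking (KSV, Algorithm 11) returns a blocking made of dyadic blocks. Each returned block maximises $\Lambda$ among the dyadic blocks with the same lower boundary. We use no other property of the procedure.

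The criterion of KSV is the average, over $n_0$ independent pilot runs of an ordinary particle filter, of
$$
\widehat{\mathrm{PLU}}(\ell,u)=\bigg(1-\frac{M_{u\mid\ell}(X_u^*\mid X_\ell^*)}{\sum_j M_{u\mid\ell}(X_u^*\mid X_\ell^{(j)})}\bigg)\prod_{t=\ell}^{u-1}\Big(1-\frac{p_tN}{(N-1)^2}\Big). \tag{3}
$$
Here $X^*$ is a traced lineage, and $p_t$ is the total variation distance between the normalised weights and the uniform weights. We take the pilot runs to use $N$ particles and a standard resampling. A run in which all particles die is discarded.

Define
$$
\alpha(\theta)=\min\big\{(k-\tfrac12)(\gamma-\theta),\ \ (k^2-2)(\gamma-\theta)-2(1-\gamma)\big\}.
$$
At $\theta=1/2$, the second term equals $k^2(\gamma-\frac12)-1$, so (2) implies $\alpha(1/2)>0$.

**Theorem 3.** *Assume (2).*

*(i) The blocking returned by ChooseBlocking with the exact PLU as criterion has $t_{\rm mix}\gtrapprox N^{\alpha(1/2)}$. So does the blocking of constant dyadic length with the largest mean PLU.*

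*(ii) With the criterion (3) and $n_0\ge N$, the returned blocking satisfies the same bound with probability tending to one.*

*(iii) Suppose also that $\gamma>3/4$. With the criterion (3) and any $n_0\ge1$, the returned blocking has $t_{\rm mix}\gtrapprox N^{\alpha(3/4)}$ with probability tending to one.*

The proof is in Appendix E. For $k=2$ and $\gamma=9/10$, the exponents are $\alpha(1/2)=3/5$ and $\alpha(3/4)=1/10$. At the same cost per iteration, Theorem 1 provides a blocking with bounded mixing time.

For any fixed $\gamma\in(1/2,1)$, condition (2) holds for large $k$, and $\alpha(1/2)\to\infty$. So for any $\epsilon\in(0,1)$ there is a model of fixed dimension in which $L^{1+\epsilon}$ particles suffice, yet the sampler tuned by the exact PLU is polynomially slow with $L^{2-\epsilon}$ particles.

### 5.3. A threshold rule

The PLU does detect blocks that are too long. It can therefore serve as a constraint on the block length.

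**Corollary 4.** *Let $\gamma<1$, and fix a sufficiently small $\eta>0$. Choose the largest constant dyadic block length whose mean PLU is at least $1-\eta$. Then $t_{\rm mix}\le C\log N$ for all large $N$. The same holds w.o.p. if the PLU is replaced by the average of (3) over any number $n_0\ge1$ of pilot runs.*

The proof is in Appendix F.

## 6. Discussion

In our model, the CPF-BBS handles correlation times up to about $N$, and no choice of blocking or resampling does better. Maximising the PLU loses this property because the PLU counts all updates equally, however small they are. The acceptance rate of a random walk Metropolis algorithm should not be maximised for the same reason (Roberts et al., 1997). KSV mention a cutoff on the PLU as a possible way to choose $N$. Corollary 4 shows that such a cutoff can also choose the blocks.

The results do not conflict with the experiments of KSV, since they require two widely separated time scales and many particles. They also have limitations. We keep $\delta$ fixed, we do not treat the deterministic partition order of the KSV implementation, and we do not claim that the exponents $\alpha(\theta)$ are sharp.

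Finally, KSV measure efficiency by the integrated autocorrelation time. The CPF-BBS is not known to be reversible, so our bounds do not directly control that asymptotic quantity. They do control finite runs: by Lemma 11, the ergodic average of one location coordinate has an error of constant order until the number of iterations reaches the order of our lower bounds.

## Appendix A. Estimates for the dynamics and the resamplings

Given $Y_t$, the law of $Y_{t+s}$ is $\mathcal N(\Phi_sY_t,Q_s)$, and $Q_\infty$ denotes the stationary covariance. For $s\in[1,\infty]$, let $D_s$ be the diagonal matrix with entry $((s\wedge L)/L)^{j-1/2}$ at coordinate $j$ of each copy of (1). Put $|y|_s=|D_s^{-1}y|$, where $|\cdot|$ is the Euclidean norm.

**Lemma 5.**

*(i) $cD_s^2\preceq Q_s\preceq CD_s^2$ and $\|\Phi_s\|\le Ce^{-s/(2L)}$.*

*(ii) If $s\le b\le L$, then $c|y|_b\le|Q_b^{-1/2}\Phi_by|\le C|y|_b$ and $|y|_b\le\sqrt{s/b}\,|y|_s$.*

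*(iii) If $b\le L$ and $V\sim\mathcal N(0,2Q_s)$, then $\mathbb P(|V|_b\le\rho)\le C\rho^{2k}\big(b/(s\wedge L)\big)^{k^2}$.*

*Proof.* For one copy of (1), the transition matrix over time $\tau$ has entries $e^{-\tau}\tau^{i-j}/(i-j)!$ for $i\ge j$, and zeros elsewhere. This gives the bound on $\Phi_s$. It also shows that $D_b^{-1}\Phi_bD_b$ and its inverse are bounded for $b\le L$.

For one copy, $Q_s=\int_0^{s/L}e^{-2\tau}v(\tau)v(\tau)^{\mathsf T}\mathrm d\tau$, where $v_j(\tau)=\tau^{j-1}/(j-1)!$. If $s\le L$, the exponential lies in $[e^{-2},1]$. Without it, the integral is a fixed positive definite matrix multiplied on both sides by $D_s$. If $s>L$, use $Q_L\preceq Q_s\preceq Q_\infty$. This proves (i), and (ii) follows.

For (iii), the density of $D_b^{-1}V$ is at most $C\det D_b/\det D_s$, and $\det D_s=((s\wedge L)/L)^{k^2}$. ∎

Let $\nu_j$ be the number of children of particle $j$ in a resampling, and let $\omega_j=\mathbb E\nu_j$, which is $N$ times its normalised weight.

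For a standard resampling, permuting the weights permutes the law of $\nu$ in the same way. KSV place the children by a random cyclic shift. Whether we use such a shift or a uniform permutation, conditioning on $A^{(n)}=i$ biases the law of $\nu$ by $\nu_i$. Both choices therefore give the same law for the particle system up to relabelling, and the same kernel on paths, which does not depend on $B_{1:T}$. For standard resamplings we may and do assume that the children are uniformly permuted.

**Lemma 6.** *Every standard resampling has the following properties.*

*(i) For real numbers $\varphi_j$, $\ \mathrm{Var}\big(\sum_j\nu_j\varphi_j\big)\le C\sum_{j:\,\omega_j>0}(1+\omega_j)\varphi_j^2$.*

*(ii) Suppose that some weight is zero and the positive weights lie in $[1-\varepsilon,1]$, where $\varepsilon<1/N$. Replacing the positive weights by one changes each conditional resampling by at most $CN^3\varepsilon$ in total variation.*

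Systematic sampling in random order was studied asymptotically by Hartley and Rao (1962). We need (i) for arbitrary weights, so we prove it.

*Proof.* (i) For multinomial and killing resampling, the ancestors are independent before they are permuted. The variance is then at most $\sum_j\omega_j\varphi_j^2$.

For systematic resampling, we may assume at the cost of a factor two that $\varphi$ is supported on one class of the partition. Let $F_j$ be the sum of the $\omega_i$ processed before $j$. Then $\nu_j$ counts the points of $\mathbb Z+U$ in $(F_j,F_j+\omega_j]$, where $U$ is uniform on $(0,1)$. Parseval's identity in $U$ gives
$$
\mathrm{Var}\Big(\sum_j\nu_j\varphi_j\Big)=\sum_{q\in\mathbb Z\setminus\{0\}}\frac1{(2\pi q)^2}\,\mathbb E\Big|\sum_j\varphi_j(z_j-1)e^{2\pi \mathrm i qF_j}\Big|^2,\qquad z_j=e^{2\pi \mathrm i q\omega_j}.
$$
Fix $q$, and let $V=\sum_i|1-z_i|^2$, summed over the class. We may assume $V>0$. Generate the order in the class by independent uniform marks. For $j\ne l$, condition on the distance $x$ between their marks. Each other member of the class then lies between them independently with probability $x$. Since $|1-x+xz_i|^2=1-x(1-x)|1-z_i|^2$,
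$$
\big|\mathbb E e^{2\pi \mathrm i q(F_l-F_j)}\big|\le2\int_0^1\prod_{i\ne j,l}|1-x+xz_i|\,\mathrm dx\le 2\int_0^1e^{-x(1-x)(V-8)/2}\,\mathrm dx\le\frac CV .
$$
The off-diagonal terms of the square thus sum to at most $(C/V)(\sum_j|\varphi_j||1-z_j|)^2$. By Cauchy–Schwarz, this is at most $C\sum_{\omega_j>0}\varphi_j^2$. The diagonal terms obey the same bound. Summing over $q$ proves (i).

(ii) The normalised weights change by a relative amount $O(\varepsilon)$. For multinomial and killing resampling, each independent ancestor changes by $O(\varepsilon)$ in total variation. For systematic resampling, the mean weight is at most $1-1/N<1-\varepsilon$, so the two classes are unchanged. Each $F_j$ moves by $O(N\varepsilon)$, so the outcome changes with probability $O(N^2\varepsilon)$. Conditioning on an event of probability at least $1/N$ multiplies these distances by at most $2N$. ∎

## Appendix B. The forward genealogy

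We use three facts from KSV, which hold for every valid resampling. They are Theorem 8, the joint law in the proof of Theorem 2, and Lemma 12(i) as applied in the proof of Theorem 8. Write $\bar G_t$ for the mean potential of generation $t$.

- **(F1)** The CPF-BBS preserves the stationary law.
- **(F2)** The forward system has the law of the ordinary particle filter, reweighted by $\prod_{t\le T}\bar G_t$. Given this system, $B_T$ and $J_T$ are independent draws proportional to $G_T$, and the reference is the lineage of $B_T$.
- **(F3)** For a block $(\ell,u)$, let $x^*_{\ell:T}$ be the forward lineage of $J_u$ on $[\ell,u]$, followed by the output after $u$. The joint density of the forward system up to time $\ell$, the index $I_\ell$ and $x^*_{\ell+1:T}$ is proportional to the ordinary particle filter density times
$$
\Big(\prod_{t<\ell}\bar G_t\Big)\,G_\ell(x_\ell^*)\prod_{t>\ell}M_t(x_t^*\mid x^*_{t-1})G_t(x^*_t).
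$$
The indices of the lineage at times $\ell+1,\dots,u$ are uniform and independent of these variables.

The *genealogical distance* $g(i,j)$ of two particles of one generation is the number of steps back to their latest common ancestor. It is zero if $i=j$, and infinite if there is no common ancestor. It satisfies the ultrametric inequality $g(i,j)\le\max\{g(i,l),g(l,j)\}$.

In the rest of this appendix, the resampling is standard and $\gamma<1$. Fix a block $(\ell,u)$. Write $I=I_\ell$, write $Y^j$ for the slow component of pool particle $j$, and write $Y^*_u$ for that of the endpoint. The potentials involve only the independent fast components, so (F3) gives the following description.

- **(P1)** The pairs (set of alive particles, ancestor vector) at different times are independent. The number $a$ of alive particles satisfies $\mathbb E(N-a)\ge\delta(N-1)$ and $\mathbb E(1/a)\le C/N$. The index $I$ is uniform among the alive particles at time $\ell$, independently of earlier generations.
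- **(P2)** Given these variables, the slow components follow the prior dynamics along the genealogical forest. In particular, $Y^i-Y^j\sim\mathcal N(0,2Q_{g(i,j)})$.
- **(P3)** $Y_u^*=\Phi_bY^I+Q_b^{1/2}Z$, where $Z$ is an independent standard normal vector.

Indeed, $a$ has the size-biased $\mathrm{Bin}(N,1-\delta)$ law, that is, $a-1\sim\mathrm{Bin}(N-1,1-\delta)$.

Properties (P1)–(P3) also hold for a pilot run and its traced lineage. There, $a$ is binomial conditioned to be positive. This law is stochastically smaller than the size-biased one, and $1/a\le2/(a+1)$ gives the bound on $\mathbb E(1/a)$.

By (P2), (P3) and Lemma 5(i), the following event holds w.o.p.:
$$
|Z|\le\log N\qquad\text{and}\qquad|Y^i-Y^j|_{g(i,j)}\le C\log N\quad\text{for all }i\ne j. \tag{4}
$$

For $0\le r<\ell$, an *$r$-clan* is a class of pool particles with the same ancestor at time $\ell-r$. Let $n_r$ be the number of $r$-clans.

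**Lemma 7.** *Two given particles have the same parent with a probability $c_N$ satisfying $2\delta/N\le c_N\le C/N$. Moreover, $\mathbb En_r\le CN/(r+1)$ for $r\le N$.*

*Proof.* Take $n$ given children. They form a uniform sample without replacement from all children. Let $\phi(v)$ be the probability that the sample contains a child of a given parent with $v$ children. The first increment of $\phi$ is $n/N$, and later increments are at most $\frac nN-\frac{n(n-1)}{N(N-1)}$. At most $a$ parents have children. The expected number of distinct parents is therefore
$$
\mathbb E\sum_j\phi(\nu_j)\le n-\mathbb E(N-a)\frac{n(n-1)}{N(N-1)}\le n-\frac{\delta\, n(n-1)}N .
$$
Taking $n=2$ gives $c_N\ge2\delta/N$. By Jensen's inequality, $x_r=\mathbb En_r-1$ satisfies $x_{r+1}\le x_r-\delta x_r^2/N$. Hence $1/x_{r+1}\ge1/x_r+\delta/N$, which gives the bound on $\mathbb En_r$.

Finally, Lemma 6(i) gives $N(N-1)c_N\le\mathbb E\sum_j\nu_j^2\le N^2\,\mathbb E(1/a)+CN\le CN$. ∎

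**Lemma 8.** *Let $0\le r\le b\le L$, $r<\ell$ and $\rho\ge1$. Let $K$ be the number of alive particles in the $r$-clan of $I$, and let*
$$
R(\rho)=\#\{j:\ g(I,j)>r,\ |Y^j-Y^I|_b\le\rho\}.
$$
*Then*
$$
\mathbb E\frac1K\le\frac C{r+1},\qquad\mathbb E\frac{R(\rho)}K\le\frac{C\rho^2}{r+1}\Big(b+N\Big(\frac bL\Big)^k\Big).
$$

*Proof.* A clan with $K$ alive members contains $I$ with probability $K/a$, and $a$ is independent of the genealogy. So, for any nonnegative function $\chi$ of the genealogy and a clan,
$$
\mathbb E\frac{\chi(\text{clan of }I)}K\le\frac CN\,\mathbb E\sum_{\text{clans }\mathcal C}\chi(\mathcal C).
$$
Taking $\chi=1$ and using Lemma 7 proves the first bound.

Let $N_s=\#\{j:g(I,j)=s\}$, where $r<s<\infty$. Given the clans, two distinct clans are at distance exactly $s$ with probability at most $c_N$. Hence $\mathbb E(N_s/K)\le Cc_N\mathbb En_r\le C/(r+1)$. For distances above $L$, including infinity, we use that there are at most $N$ particles.

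By (P2), Lemma 5(iii) and $\min(1,x)\le x^{1/k}$, a particle at distance $s$ is counted in $R(\rho)$ with conditional probability at most $\min\{1,C\rho^2(b/(s\wedge L))^k\}$. Thus
$$
\mathbb E\frac{R(\rho)}K\le\frac C{r+1}\Big(b+\rho^2\sum_{s>b}\Big(\frac bs\Big)^k+\rho^2N\Big(\frac bL\Big)^k\Big).
$$
The sum over $s$ is at most $b$ because $k\ge2$. ∎

## Appendix C. The bridge step

Condition on the pool and the endpoint of a block of length $b$. Let $\lambda_j\in(0,1]$ be proportional to $M_{u\mid\ell}(X_u^{(J_u)}\mid X_\ell^{(j)})^{1/b}$, and put
$$
S(s)=\sum_{j\text{ alive}}\lambda_j^s,\qquad v_j=\mathbf 1(j\text{ alive})\,\lambda_j^b/S(b).
$$
By (F3), $I=I_\ell$ has law $v$. Write $J=J_\ell$.

**Lemma 9.** *(i) For every valid resampling,*
$$
\mathbb P(I\ne J)\le\min\Big\{1-\sum_jv_j^2,\ \Big(1+\frac{\delta(b-1)}{4N}\Big)^{-1}\Big\}.
$$
*If the $\lambda_j$ are all equal, then also $\mathbb P(I\ne J)\le(1-\delta/(2N))^{b-1}$.*

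*(ii) For a standard resampling,*
$$
\mathbb P(I=J)\le\sum_jv_j^2+\frac CN\sum_{s=1}^{b-1}\frac{S(s)}{S(b)} .
$$

*Proof.* **The law of the labels.** Number the generations of the bridge $s=0,\dots,b-1$, and label each particle by its ancestor in the pool. A particle with label $i$ has weight $\lambda_i$ if it is alive, and zero otherwise. Let $\mathbb E^\circ$ refer to the ordinary process started from the pool. In that process, resampling is unconditional and each child is alive independently with probability $1-\delta$. Let $\bar w_s$ be the mean weight in generation $s$.

The probability $v_I$ is proportional to the product of the $b$ weights of the reference. By validity, the weight of the reference times a conditional resampling probability equals the total weight times the unconditional probability, restricted to the prescribed ancestor. Apply this identity $b-1$ times and sum over the uniform reference indices. We obtain the following description.

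> The labels and alive indicators have the ordinary law reweighted by $\prod_{s<b}\bar w_s$. The indices $I$ and $J$ are the labels of two conditionally independent draws from the last generation, in proportion to weight.

The rest of the proof uses only this description.

**A martingale.** Let $z_s(i)$ be $\lambda_i^{b-s}$ times the number of alive particles with label $i$ in generation $s$. Let $z^-_s(i)$ be $(1-\delta)\lambda_i^{b-s}$ times the number of all particles with that label. Set $V_s=\prod_{t<s}(\bar w_t/(1-\delta))$. Then
$$
V_0z_0,\quad V_1z_1^-,\quad V_1z_1,\quad\dots,\quad V_{b-1}z_{b-1}
$$
is a martingale under $\mathbb E^\circ$, taken to be zero after extinction. Its steps alternate between resampling and survival.

Write $\Sigma z$ for the sum of the entries of $z$. The reweighted law has density $V_{b-1}\Sigma z_{b-1}/S(b)$. Under this law, the normalised vectors $p=z/\Sigma z$ therefore form a martingale. It starts at $v$, and $\mathbb P(I=J)$ is the mean of its final value of $|p|^2$.

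Consider one step, from $p$ to $p'=z'/\Sigma z'$, where $\mathbb E^\circ z'=\mu p$ given the past. The conditional mean increase of $|p|^2$ is
$$
\Delta=\frac1\mu\,\mathbb E^\circ\big[\Sigma z'\,|p'-p|^2\big]=\frac1\mu\,\mathbb E^\circ\frac{|z'-p\,\Sigma z'|^2}{\Sigma z'}, \tag{5}
$$
with $0/0=0$. In either step leading to generation $s+1$, we may rescale so that $z'=\sum_j\eta_jh_je_j$. Here $e_j$ is the unit vector of the label $i$ of particle $j$, and $h_j=\lambda_i^{b-s-1}$. The variable $\eta_j$ is the offspring number in a resampling step, and the alive indicator in a survival step.

**Proof of (i).** The first bound holds because $\Delta\ge0$. In a survival step, both $\Sigma z'$ and $\mu$ are at most $\sum_jh_j$. With $q_j=h_j/\sum_lh_l$, equation (5) and independence give
$$
\Delta\ge\delta(1-\delta)\sum_jq_j^2|e_j-p|^2 .
$$
Now $\sum_jq_j|e_j-p|^2=1-|p|^2$ and $\sum_j|e_j-p|^2\le2N$. By Cauchy–Schwarz, $\Delta\ge\delta(1-|p|^2)^2/(4N)$.

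By Jensen's inequality, each of the $b-1$ survival steps thus increases $1/\mathbb E(1-|p|^2)$ by at least $\delta/(4N)$. Resampling steps do not decrease it. This gives the second bound. If the $\lambda_j$ are equal, then $q_j=1/N$ and $\Delta\ge\delta(1-|p|^2)/(2N)$, which gives the third.

**Proof of (ii).** We have the pointwise inequality
$$
\frac{\Sigma z'\,|p'-p|^2}\mu\le\frac4{\mu^2}\big(|z'-\mu p|^2+(\Sigma z'-\mu)^2\big).
$$
If $\Sigma z'\ge\mu/2$, it follows from the second form in (5). Otherwise the left side is at most one and the right side is at least one.

The mean of the bracket is at most $C\mu$. In a survival step, this follows from $h_j\le1$. In a resampling step, $b-s-1\ge1$ and all weights are at most one, so $h_j\le\min(1,\omega_j)$ for alive $j$. Lemma 6(i) then bounds the mean by $C\sum_j\omega_jh_j=C\mu$. Hence $\Delta\le C/\mu$ in both cases.

It remains to average $1/\mu$. Before the resampling step, the density of the reweighted law is $V_s\Sigma z_s/S(b)$, and $\mu=\Sigma z_s/\bar w_s$. Before the survival step, the density is $V_{s+1}\mu/S(b)$. In both cases,
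$$
\mathbb E\frac1\mu\le\frac{\mathbb E^\circ V_{s+1}}{S(b)}=\frac{S(s+1)}{(1-\delta)NS(b)} .
$$
The equality is the martingale property above, with $s+1$ in place of $b$. Summing over $s=0,\dots,b-2$ proves (ii). ∎

## Appendix D. The PLU and its estimator

Put
$$
m_j=\exp\big(-\tfrac12|Z+Q_b^{-1/2}\Phi_b(Y^I-Y^j)|^2\big).
$$
By (P3), $m_j$ is a function of the pool and the endpoint, and it is proportional to the transition density from pool particle $j$ to the endpoint.

If $b\ge L\log^3N$, then Lemma 5(i) shows that, on the event (4),
$$
\max_{i,j}\,m_i/m_j\le1+\exp(-\tfrac13\log^3N). \tag{6}
$$

*Proof of Theorem 2.* Part (i) follows from Lemma 9(i).

For (ii), scale the $\lambda_j$ so that the largest is one. When (6) holds, $S(s)/S(b)\le2$ and $\sum_jv_j^2\le2/a$. Lemma 9(ii) and (P1) give the claim.

For (iii), take $\lambda_j=m_j^{1/b}$. Since $b\le\sqrt N$, condition (2) gives
$$
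(b/L)^k\le\frac b{\sqrt N}\,(\sqrt N/L)^k\le \frac bN .
$$
The second bound of Lemma 8 therefore becomes
$$
\mathbb E\big(R(\rho)/K\big)\le C\rho^2b/(r+1). \tag{7}
$$

For $1\le s\le b$, set $\rho_s=C_1\sqrt{b/s}\,\log N$, where $C_1$ is a large constant. On the event (4), Lemma 5(ii) shows that $|Y^j-Y^I|_b>\rho_s$ implies $\lambda_j^s\le e^{-(\log N)^2/2}\le1/N$. For any clan depth $r$, we thus have
$$
S(s)\le2K+R(\rho_s). \tag{8}
$$

For the lower bound on $1-\mathrm{PLU}$, take $r=0$, so that $K=1$. Then (7) and (8) give $\mathbb ES(b)\lessapprox b$. By Lemma 9(i) and Cauchy–Schwarz,
$$
1-\mathrm{PLU}\ge\mathbb E\sum_jv_j^2=\mathbb Ev_I=\mathbb E\frac{m_I}{S(b)}\ge\frac{(\mathbb Ee^{-|Z|^2/4})^2}{\mathbb ES(b)}\gtrapprox\frac1b .
$$

For the upper bound, take $r=\lfloor b/\log^4N\rfloor$. On the event (4), every member $j$ of the clan of $I$ has $|Y^j-Y^I|_b\le C/\log N$, by Lemma 5(ii). So $m_j\ge ce^{-|Z|^2/2}$ for these $j$, and $S(b)\ge cKe^{-|Z|^2/2}$. In particular $v_I\le C/K$, and Lemma 8 gives
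$$
\mathbb Ev_I\lessapprox1/b. \tag{9}
$$

The vector $Z$ is independent of $K$ and $R$, and $\mathbb E[e^{|Z|^2/2};\,|Z|\le\log N]\le C\log^{2k}N$. By (7) and (8),
$$
\mathbb E\Big[\frac{S(s)}{S(b)};\ \text{(4) holds}\Big]\lessapprox 2+\mathbb E\frac{R(\rho_s)}K\lessapprox\frac bs .
$$
Apply Lemma 9(ii) on the event (4), and bound the conditional probability by one elsewhere. This gives $1-\mathrm{PLU}\lessapprox1/b+b/N\le2/b$.

The last assertion of the theorem follows by comparing any $b$ with $\sqrt N$, using (i) for longer blocks and (iii) for shorter ones. ∎

**Lemma 10.** *Let $\gamma<1$, and let $\Lambda$ be the average of (3) over $n_0\ge1$ pilot runs. Uniformly in $n_0$, the following hold w.o.p. for all blocks simultaneously:*
$$
\Lambda(\ell,\ell+b)\le\Big(1-\frac\delta{2N}\Big)^b+N^{-2},\qquad\Lambda(\ell,\ell+b)\ge1-\frac{Cb}N\quad\text{if }b\ge L\log^3N .
$$
*If (2) holds and $\ell>\sqrt N$, then $\mathbb E[1-\Lambda(\ell,\ell+\sqrt N)]\lessapprox N^{-1/2}$.*

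*Proof.* In our model, $p_t$ is the proportion of dead particles. Each factor of the product in (3) lies in $[1-1/(N-1),1]$. W.o.p., all these factors are at most $1-\delta/(2N)$. When (6) holds, the first factor of (3) is at least $1-2/N$.

The two displayed bounds therefore hold w.o.p. in a single run. By Markov's inequality, the proportion of exceptional runs is w.o.p. at most $N^{-2}$, which gives the bounds for $\Lambda$.

The first factor of (3) is always at least $1-v_I$. The proof of (9) used only (P1)–(P3), so it applies to a pilot run. This gives the last claim. ∎

## Appendix E. Lower bounds for the mixing time

Let $f_t$ be the $k$th coordinate of the first copy of (1) in $Y_t$, regarded as a function of the path. Under $\pi$, it is centred Gaussian with a standard deviation $\sigma$ depending only on $k$. Put $\psi(s)=((s\wedge L)/L)^{k-1/2}$.

**Lemma 11.** *If $\mathbb E|f_t(\mathbf X^1)-f_t(\mathbf X^0)|\le\varepsilon$, then $t_{\rm mix}\ge\sigma/(8\varepsilon)$. For $n\le\sigma/(8\varepsilon)$, the average of $f_t$ over $n$ iterations has mean absolute error at least $\sigma/2$.*

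*Proof.* For such $n$, stationarity and the triangle inequality give $\mathbb E|f_t(\mathbf X^n)-f_t(\mathbf X^0)|\le\sigma/8$. The event $|f_t(\mathbf X^n)-f_t(\mathbf X^0)|\le\sigma/4$ then has probability at least $1/2$. Under $\pi\otimes\pi$, its probability is less than $1/4$.

Likewise, the average is within $\sigma/8$ of $f_t(\mathbf X^0)$ in $L^1$, and $\mathbb E|f_t(\mathbf X^0)|>3\sigma/4$. ∎

*Proof of Theorem 1(i).* The final output state is the forward particle $J_T$, whatever the blocking. Let $g$ be its genealogical distance from $B_T$.

Condition on the forward system up to time $T-s$. By (F2), the generations $T-s,\dots,T$ fit the description in the proof of Lemma 9, with $\lambda_j=1$ and $b=s+1$. Hence $\mathbb P(g>s)\le(1-\delta/(2N))^s$ for $s<T$. In particular, $\mathbb P(g=\infty)$ is negligible.

For any resampling, the forward indices are generated without using the slow components. Given the indices, the two final slow components therefore differ by a $\mathcal N(0,2Q_g)$ vector. By Lemma 5(i),
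$$
\mathbb E|f_T(\mathbf X^1)-f_T(\mathbf X^0)|\le C\,\mathbb E\psi(g)\le C(N/L)^{k-1/2}.
$$
Lemma 11 completes the proof. ∎

For Theorem 3, we must exclude the possibility that many small changes of ancestor add up to a large one during a single backward pass. The ultrametric inequality does this.

**Lemma 12.** *Let $\gamma<1$ and let the resampling be standard. Set $t=N^2/2+1$ and $H=\lceil N\log^2N\rceil$. Suppose that $t$ is a block boundary, and that all blocks with lower boundary in $[t,t+H]$ have length at most $b\le L$. Then*
$$
\mathbb E|f_t(\mathbf X^1)-f_t(\mathbf X^0)|\lessapprox\Big(\frac bL\Big)^{k-1/2}+\Big(\frac NL\Big)^2\Big(\frac bL\Big)^{k^2-2}.
$$

*Proof.* At a boundary $\ell$, define $\zeta_\ell=g(J_\ell,B_\ell)$ and $\Gamma_\ell=g(J_\ell,I_\ell)$, both in the forward genealogy.

**One block.** Consider one of the blocks in the statement, with lower boundary $\ell$ and length $b'\le b$. By (P3) and (F1), both $(Y^{I_\ell},Y_u^*)$ and $(Y^{J_\ell},Y^*_u)$ follow the prior transition over $b'$ steps. Lemma 5(ii) then gives $|Y^{I_\ell}-Y^{J_\ell}|_{b'}\le C\log N$ w.o.p. By (4), every $b'$-clan also has diameter at most $C\log N$ in this norm.

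Represent each $b'$-clan by its member of lowest index, and let $s>b$ be finite. Outside a negligible event, $\Gamma_\ell=s$ requires a representative at genealogical distance $s$ from $I_\ell$ that lies within $C\log N$ of $Y^{I_\ell}$. By Lemma 7, the expected number of representatives at distance $s$ is at most $c_N\mathbb En_{b'}\le C/b'$. By (P2) and Lemma 5(iii),
$$
\mathbb P(\Gamma_\ell=s)\lessapprox\frac1{b'}\Big(\frac{b'}{s\wedge L}\Big)^{k^2}\le b'\,\frac{b^{k^2-2}}{(s\wedge L)^{k^2}}. \tag{10}
$$

**Successive blocks.** The ancestors of $J_u$ and $B_u$ at time $\ell$ are $I_\ell$ and $B_\ell$. The ultrametric inequality gives
$$
\zeta_\ell\le\max\{\Gamma_\ell,\ \zeta_u-(u-\ell)\}.
$$
Since $c_N\ge2\delta/N$, w.o.p. all genealogical distances at times $t,\dots,T$ are at most $H$. On this event, iterating the inequality up to the first boundary after $t+H$ yields
$$
\zeta_t\le\max_{t\le\ell\le t+H}\big(\Gamma_\ell-(\ell-t)\big),
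$$
where $\ell$ runs over block boundaries. It follows that
$$
\psi(\zeta_t)\le\psi(b)+\sum_{b<s\le H}\psi(s)\sum_{t\le\ell\le t+s}\mathbf 1(\Gamma_\ell=s).
$$
The blocks in the inner sum have total length at most $2s$. By (10),
$$
\mathbb E\psi(\zeta_t)\lessapprox\psi(b)+\frac{b^{k^2-2}}{L^{k-1/2}}\sum_{b<s\le L}s^{k+1/2-k^2}+\frac{H^2b^{k^2-2}}{L^{k^2}} .
$$
Because $k+\frac12-k^2\le-\frac32$, the middle term is at most $C\psi(b)$.

Finally, (4) at time $t$ gives $|f_t(\mathbf X^1)-f_t(\mathbf X^0)|\le C\psi(\zeta_t)\log N$ w.o.p. Both values have variance $\sigma^2$, so by Cauchy–Schwarz the exceptional event contributes a negligible amount to the mean. ∎

*Proof of Theorem 3.* By Lemmas 11 and 12, the bound $t_{\rm mix}\gtrapprox N^{\alpha(\theta)}$, with $\theta<\gamma$, follows from two properties:

- the time $t=N^2/2+1$ is a block boundary;
- all blocks starting in $[t,t+H]$ have length $\lessapprox N^\theta$.

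A dyadic blocking has the first property unless it consists of the single block $(1,T)$. That block has criterion value $O(1/N)$. The dyadic block starting at $1$ with length in $[L\log^3N,2L\log^3N)$ has value at least $1/2$. These bounds follow from Theorem 2 for the exact PLU, and they hold w.o.p. for the estimator by Lemma 10. So ChooseBlocking does not return $(1,T)$.

Now suppose that a block $(\ell,\ell+b)$ with $\ell\ge t$ and $b>\sqrt N$ is returned. Then its criterion value is at least that of the dyadic block $(\ell,\ell+\sqrt N)$. By Theorem 2(i), or w.o.p. by Lemma 10,
$$
1-\Lambda(\ell,\ell+\sqrt N)\ge c\min\{1,b/N\}. \tag{11}
$$

(i) By Theorem 2(iii), the left side of (11) is $\lessapprox N^{-1/2}$, so $b\lessapprox\sqrt N$. For constant blockings, Theorem 2(iii) applies to all but the first of the $N^{3/2}$ blocks of length $\sqrt N$. One minus their mean PLU is thus $\lessapprox N^{-1/2}$. By Theorem 2(i), the maximising length is again $\lessapprox\sqrt N$, and both properties hold.

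(ii) By Hoeffding's inequality, w.o.p. every $\Lambda(\ell,\ell+\sqrt N)$ is within $N^{-1/2}\log N$ of its mean. Lemma 10 and (11) give $b\lessapprox\sqrt N$.

(iii) By Lemma 10 and Markov's inequality, (11) has probability $\lessapprox N^{-1/2}\max\{1,N/b\}$. At most $1+H/b$ dyadic blocks of length $b$ start in $[t,t+H]$. Summing over dyadic $b\ge b_0>\sqrt N$, the probability that any such block is returned is
$$
\lessapprox N^{3/2}/b_0^2+N^{-1/2}.
$$
This tends to zero for $b_0=N^{3/4}(\log N)^{C_2}$ with a large enough constant $C_2$. ∎

## Appendix F. Upper bounds for the mixing time

*Proof of Theorem 1(ii).* Let $P$ be the CPF-BBS kernel on paths. Let $P_0$ be the same algorithm with the factors $M_{u\mid\ell}^{1/b}$ in the bridge weights replaced by one. We do not need $P_0$ to preserve $\pi$. Set
$$
n=\lceil6\log N/\log(N/b)\rceil\le C\log N .
$$

**Step 1: comparison of $P$ and $P_0$.** In a stationary run of $P$, w.o.p. (6) holds in every block and every generation contains a dead particle. We couple $P$ and $P_0$ one draw at a time, using Lemma 6(ii) for the resamplings and (6) for the last draw of each block. The two runs then agree w.o.p.

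The chain driven by $P$ remains stationary, so the same coupling works for $2n$ iterations. It therefore suffices to couple two $P_0$ chains, started from independent draws from $\pi$, so that they agree after $2n$ iterations with probability $1-o(1)$.

**Step 2: skeletons.** The *skeleton* of an iteration consists of all its alive indicators, ancestors and selected indices. We draw the reference indices afresh at each iteration, which does not change the kernel. The reference is always alive. Under $P_0$, the skeletons of successive iterations are therefore independent, and their law does not depend on the paths. We give the two chains the same skeletons.

Let $\zeta_\ell=g(J_\ell,B_\ell)$, as in Lemma 12. We claim that $\mathbb P(\zeta_\ell\le2b)\le Cb/N$ at every boundary. For $\ell<T$, there are three cases.

- Step 1 and Theorem 2(ii) give $\mathbb P(J_\ell=I_\ell)\le Cb/N$.
- The bridge treats the alive pool particles other than $I_\ell$ symmetrically. So $\mathbb P(J_\ell=B_\ell\ne I_\ell)\le2\,\mathbb E(1/a)\le C/N$.
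- The pair $(J_\ell,B_\ell)$ is independent of the forward ancestors before time $\ell$. So $\mathbb P(0<\zeta_\ell\le2b)\le2bc_N$.

For $\ell=T$, replace the first two cases by $\mathbb P(J_T=B_T)=\mathbb E(1/a)$. The claim follows.

Call a block *close* if $\zeta\le2b$ at one of its endpoints. This has probability at most $\vartheta=Cb/N$. Choose $c_0$ so that $2\vartheta\le\sqrt{b/N}$. Then $T(2\vartheta)^n\le TN^{-3}\to0$.

**Step 3: contraction.** For $n$ iterations, give the two chains the same Gaussian innovations. Let $d_i$ be the largest distance between their slow components on the $i$th block, including its endpoints, and let $d_0=0$. Put $\varepsilon=e^{-b/(2L)}$.

Consider a forward particle at time $t$ with genealogical distance $s$ from the reference. Its values in the two chains differ by $\Phi_s$ times the difference of the references at time $t-s$. They agree if $s=\infty$. If $s>b$, the difference is at most $C\varepsilon\max_jd_j$. If $s\le b$ and $t$ lies in block $i$, it is at most $C\max(d_{i-1},d_i)$.

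On a block $(\ell,u)$, the output is either a bridge from the pool particle $J_\ell$ to the endpoint, or an initial piece of the forward lineage of $J_u$ followed by such a bridge. A bridge from $y$ at time $s$ to $y'$ at time $u$ has mean
$$
\Phi_{t-s}y+Q_{t-s}\Phi_{u-t}^{\mathsf T}Q_{u-s}^{-1}(y'-\Phi_{u-s}y)
$$
at time $t$. By Lemma 5(i), its coefficients are at most $N^C$. With common innovations, two bridges differ only through their means.

If the block is not close, then $J_\ell$ and the forward lineage of $J_u$ within the block are at genealogical distance more than $b$ from the reference. The new distances therefore satisfy
$$
d_i'\le N^C\Big(\mathbf 1(\text{block }i\text{ is close})\max(d_{i-1},d_i)+\varepsilon\max_jd_j\Big). \tag{12}
$$

A *close path* is a sequence $i_1,\dots,i_n$ with $i_{m-1}\in\{i_m-1,i_m\}$ such that block $i_m$ is close in iteration $m$, for every $m$. By independence of the skeletons, a close path exists with probability at most $T(2\vartheta)^n$. If there is none, iterating (12) bounds the final maximal distance by $(2N^C)^nn\varepsilon$ times the initial one.

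The initial distance is at most $N$ w.o.p. Also $\varepsilon\le\exp(-\frac12\log^3N)$ and $n\le C\log N$. With probability $1-o(1)$, the slow components are now uniformly within $\varepsilon'=\exp(-\frac13\log^3N)$ of each other.

**Step 4: exact meeting.** For the next $n$ iterations, use common values for all newly drawn fast components, and couple each newly drawn slow component maximally.

As long as these couplings succeed, every particle either has the same value in both chains or is the reference particle in both. The two means of each new draw thus differ by at most $N^C\varepsilon'$. The draws have a common precision matrix, which is $Q_\infty^{-1}$, $Q_1^{-1}$ or $Q_1^{-1}+\Phi_s^{\mathsf T}Q_s^{-1}\Phi_s$ for some $s\ge1$. Its norm is at most $N^C$. There are at most $2NT$ draws per iteration, so all the couplings succeed w.o.p.

On this event, the two outputs agree at every time at which they do not retain the reference value. In particular, their slow components stay within $\varepsilon'$, and agreement at a given time is never lost. The reference value can be retained only in a close block. Some disagreement therefore survives all $n$ iterations with probability at most $T\vartheta^n$, plus a negligible term.

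The chains thus agree after $2n$ iterations with probability $1-o(1)$, and $t_{\rm mix}\le2n\le14\log N/\log(N/b)$. ∎

*Proof of Corollary 4.* By Theorem 2(ii), some dyadic length of order $\eta N$ has mean PLU at least $1-\eta$. For large $N$, this length exceeds $L\log^3N$. By Theorem 2(i), if $\eta$ is small enough, no length above $c_0N$ has mean PLU at least $1-\eta$. The chosen length therefore satisfies the hypothesis of Theorem 1(ii). For the estimator, the same argument applies with the two bounds of Lemma 10. ∎
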